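# Underdispersion and Information Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës, Johnson and Kontoyiannis showed that the information divergence from a Poisson distribution is at least half the square of the second Poisson–Charlier moment, provided this moment is non-positive. For distributions on the non-negative integers with variance below the mean, we prove a stronger bound that is an explicit function of the mean and the variance. Its ratio to the best possible bound tends to one when variance/mean tends to one, uniformly in the mean, and when the mean tends to infinity, uniformly in the variance. With matched means, we also obtain a dimension-free inequality for count vectors whose covariance matrix is dominated by the Poisson covariance. The method proves the binomial analogue of the quadratic bound, conjectured by Harremoës and Matúš. The conjectured extension to Poisson–Charlier polynomials of order three or more is shown to be false.

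## I. Introduction and preliminaries

The error in a Poisson approximation is traditionally measured in total variation [2]. Information divergence gives a stronger measure of the error [3], [4], and it has been used to study the Law of Thin Numbers [5]. We ask how large the divergence must be when only two moments are known.

Logarithms are natural, and $D(X\|Q)$ is the divergence of the distribution of $X$ from $Q$. With $x^{\underline j}$ denoting the falling factorial, the normalized Poisson–Charlier polynomials are
$$C_k^\lambda(x)=(\lambda^k k!)^{-1/2}\sum_{j=0}^k\binom kj(-\lambda)^{k-j}x^{\underline j}.$$
Our starting point is the following result of Harremoës, Johnson and Kontoyiannis.

**Theorem 1** ([1, Theorem 19]). *If $X$ takes values in $\mathbb N_0$ and $\mathrm E[C_2^\lambda(X)]\le0$, then*
$$D(X\|\mathrm{Po}(\lambda))\ge\tfrac12\,\mathrm E[C_2^\lambda(X)]^2 .$$

**Definition 2.** Let $X$ take values in $\mathbb N_0$, with mean $\mu>0$ and variance $v$. Its *deficit* is $\delta=1-v/\mu$, and $X$ is *underdispersed* if $\delta\ge0$. A pair $(\mu,\delta)$ arising from an underdispersed variable is *feasible*. We write $J(\mu,\delta)$ for the infimum of $D(X\|\mathrm{Po}(\mu))$ over all $X$ with mean $\mu$ and deficit $\delta$.

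Since $\mathrm E[X(X-1)]=\mu(\mu-\delta)$, we always have $\delta\le\min\{1,\mu\}$. For $\lambda=\mu$, Theorem 1 says that $J(\mu,\delta)\ge\delta^2/4$. The constant $1/4$ is optimal, but the bound can be too small by an arbitrarily large factor. Our main result removes this loss.

**Theorem 3.** *If $X$ is underdispersed with mean $\mu$ and deficit $\delta$, then*
$$D(X\|\mathrm{Po}(\mu))\ \ge\ L(\mu,\delta):=\frac\mu2\int_0^\delta\ln\Big(1+\frac{s}{(1-s)(\mu-s)}\Big)\,\mathrm ds. \tag{1}$$
*For every feasible pair, $L\le J\le L+3$. Moreover $J/L\to1$ along every sequence of feasible pairs with $\delta>0$ and $\delta/(1+\mu)\to0$.*

For example, the constant variable $X=1$ has divergence $1$ from $\mathrm{Po}(1)$. Theorem 1 gives $1/4$, whereas (1) gives $\pi/(2\sqrt3)\approx0.907$.

Theorem 3 also improves Theorem 1 under its original hypothesis, which places no condition on the mean. Put
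$$G(\eta)=\tfrac12\big(-\ln(1-\eta)-\eta\big)=\frac{\eta^2}4+\frac{\eta^3}6+\frac{\eta^4}8+\cdots .$$
This is the divergence of the Gaussian distribution $N(0,1-\eta)$ from $N(0,1)$. In the notation of the next statement, Theorem 1 gives the lower bound $\eta^2/4$.

**Corollary 4.** *Let $X$ take values in $\mathbb N_0$ and suppose that $\eta:=-\sqrt2\,\mathrm E[C_2^\lambda(X)]\ge0$. Write $D=D(X\|\mathrm{Po}(\lambda))$.*

1. *We have $D\ge\eta^2/4+\eta^3/48$. If $\eta\le1/4$, then $D\ge G(\eta)$.*
2. *If $\mathrm E[X]=\lambda$, then $D\ge\eta^2/4+\eta^3/6$. If in addition $\eta\le1/2$, then $D\ge G(\eta)$.*
3. *For each $\eta<1$, no lower bound larger than $G(\eta)$ holds for all $\lambda$, even if $\mathrm E[X]=\lambda$.*

Thus $G$ is exactly the best bound independent of $\lambda$ in the stated ranges. Some restriction on $\eta$ is necessary, as $X=1$ shows. We do not claim that these ranges are maximal.

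We prove two further extensions. Theorem 11 treats count vectors. For an underdispersed vector it gives at least $\frac14\operatorname{tr}H^2$, where $H$ is the matrix analogue of $\delta$. Theorem 15 is the analogue of Theorem 1 for every binomial distribution.

The closest later work on Theorem 1 is as follows. Bobkov, Chistyakov and Götze [6] determined $D(X\|\mathrm{Po}(\mu))$ up to absolute constants when $X$ is a sum of independent Bernoulli variables. Inequality (1) extends their lower bound to all underdispersed variables, with a much larger constant (Remark 9). Harremoës and Matúš [7] proved the binomial analogue of Theorem 1 locally, and also when $np$ is an integer and the moment lies in $[-2^{-1/2},0]$. They conjectured that integrality is unnecessary. Harremoës and Vignat [8] studied Gamma and Gaussian analogues.

As in [1], we compare the natural parameter of an exponential family with its mean value parameter. Our comparison uses the scaled score function of [3]. The identities that we need for this function are instances of the Georgii–Nguyen–Zessin equation [9]. The resulting expressions have counterparts among the classical approximations for fluids. Formula (1) corresponds to the Percus–Yevick closure [10]. The two terms in Theorem 11 correspond to the pair entropy of Nettleton and Green [11] and to Mayer's ring sum [12]. Here they are proved to be bounds.

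Section II introduces the exponential families. Inequality (1) is proved in Section III, and the rest of Theorem 3 in Section IV. Sections V and VI treat vectors and binomial distributions. Section VII disproves the conjecture in [1] on higher orders. The calculations needed when the means differ are collected in the appendix.

## II. Exponential families and moment calculations

We work in $N$ dimensions from the start. For $\mu\in(0,\infty)^N$, let $\mathrm{Po}(\mu)$ be the product of the distributions $\mathrm{Po}(\mu_i)$. For $x\in\mathbb N_0^N$ put
$$n_{ij}(x)=x_i(x_j-\mathbf 1_{i=j}).$$
Call a real symmetric matrix $K$ *admissible* if it is positive semidefinite and $K_{ii}<1$ for all $i$. Then $|K_{ij}|<1$ for all $i,j$. Define
$$W_K(x)=\prod_{i,j}(1-K_{ij})^{n_{ij}(x)/2},\qquad Z(K,\theta)=\sum_x\mathrm{Po}(\mu,x)W_K(x)e^{\theta\cdot x}.$$
Sums and products over $i,j$ run over all ordered pairs, including $i=j$.

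**Lemma 5.** *For each admissible $K$ there is a unique $\theta\in\mathbb R^N$ such that*
$$P_K(x)=\mathrm{Po}(\mu,x)W_K(x)e^{\theta\cdot x}/Z(K,\theta)$$
*has mean $\mu$. Put $F(K)=\theta\cdot\mu-\ln Z(K,\theta)$. Then $F(0)=0$, and $F(sK)$ and the moments of $P_{sK}$ are continuous in $s\in[0,1]$. For $0<s<1$,*
$$\frac{\mathrm d}{\mathrm ds}F(sK)=\frac12\sum_{i,j}\frac{K_{ij}}{1-sK_{ij}}\,\mathrm E_{P_{sK}}[n_{ij}]. \tag{2}$$
*Every distribution $P$ with mean $\mu$ and finite second moments satisfies*
$$D(P\|\mathrm{Po}(\mu))=D(P\|P_K)+F(K)+\frac12\sum_{i,j}\mathrm E_P[n_{ij}]\ln(1-K_{ij}). \tag{3}$$

*Proof.* For $0\le s\le1$, the inequality $\ln(1-t)\le-t$ gives
$$\ln W_{sK}(x)\le-\frac s2\,x^{\mathsf T}Kx+\frac s2\sum_iK_{ii}x_i\le\frac12\sum_ix_i .$$
By dominated convergence, $Z(sK,\theta)$ and its partial derivatives are finite and continuous on $[0,1]\times\mathbb R^N$.

The function $\theta\mapsto\ln Z(sK,\theta)-\theta\cdot\mu$ has a positive definite Hessian. It tends to infinity as $|\theta|\to\infty$, uniformly in $s$. To see this, keep in $Z$ only finitely many lattice points whose convex hull contains $\mu$ in its interior.

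The function therefore has a unique minimizer, which is continuous in $s$ and is characterized by the condition on the mean. By the implicit function theorem the minimizer is differentiable for $0<s<1$. The gradient in $\theta$ vanishes there, so $\frac{\mathrm d}{\mathrm ds}F(sK)=-\partial_s\ln Z$. This is (2). Taking the $P$-mean of $\ln(P_K/\mathrm{Po}(\mu))$ gives (3). ∎

Let $e_i$ be the $i$th unit vector and define
$$A_i(x)=\frac{(x_i+1)P_K(x+e_i)}{\mu_iP_K(x)}=e^{\theta_i}\prod_j(1-K_{ij})^{x_j}.$$
For $N=1$, the function $A-1$ is the scaled score of [3].

**Lemma 6.** *If $X$ has distribution $P_K$, then*
$$\mathrm E[A_i]=1,\qquad \mathrm E[n_{ij}]=\mu_i\,\mathrm E[A_iX_j]=\mu_i\mu_j(1-K_{ij})\,\mathrm E[A_iA_j]. \tag{4}$$

*Proof.* All exponential moments of $P_K$ are finite. For $f$ of at most exponential growth, a shift of the summation index gives
$$\mathrm E[X_if(X)]=\mu_i\,\mathrm E[A_i(X)f(X+e_i)].$$
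The choices $f=1$ and $f(x)=x_j-\mathbf 1_{i=j}$ give the first two equalities. For the third, use the index $j$ and the function $f=A_i$, noting that $A_i(x+e_j)=(1-K_{ij})A_i(x)$. ∎

## III. Lower bounds

In this section and the next, $N=1$. We write $K=1-e^{-\beta}$ with $\beta\ge0$, denote the corresponding distribution by $P_\beta$, and denote its deficit by $\delta_\beta$. By (2), $\mathrm dF/\mathrm d\beta=\mu(\mu-\delta_\beta)/2$. For any $P$ with mean $\mu$ and deficit $\delta$, equation (3) therefore becomes
$$D(P\|\mathrm{Po}(\mu))=D(P\|P_\beta)+\frac\mu2\int_0^\beta(\delta-\delta_b)\,\mathrm db. \tag{5}$$

Let $\ell(s)$ be the integrand in (1). It is an increasing bijection from $[0,\min\{1,\mu\})$ onto $[0,\infty)$. With $v_s=\mu(1-s)$ we have
$$\ell(s)=-\ln\Big(1-\frac s\mu\Big)+\ln\Big(1+\frac{s^2}{v_s}\Big)=-\ln\Big(1-\frac{s}{v_s+s^2}\Big). \tag{6}$$

*Proof of inequality (1).* Let $\beta>0$ and take moments under $P_\beta$. Lemma 6 gives
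$$\operatorname{Cov}(A,X)=-\delta_\beta,\qquad \mathrm E[A^2]=e^\beta\Big(1-\frac{\delta_\beta}\mu\Big). \tag{7}$$
Since $A(x)=e^{\theta-\beta x}$ is strictly decreasing, $\delta_\beta>0$. Since $P_\beta$ has full support, $\delta_\beta<\min\{1,\mu\}$. The Cauchy–Schwarz inequality yields
$$\mathrm E[A^2]=1+\operatorname{Var}(A)\ge1+\frac{\delta_\beta^2}{\mu(1-\delta_\beta)}.$$
By (6) and (7), this says that $\beta\ge\ell(\delta_\beta)$, or equivalently $\delta_\beta\le\ell^{-1}(\beta)$.

Insert this in (5) and let $\beta$ increase to $\ell(\delta)$, which is read as $\infty$ when $\delta=\min\{1,\mu\}$. We obtain
$$D(P\|\mathrm{Po}(\mu))\ge\frac\mu2\int_0^{\ell(\delta)}\big(\delta-\ell^{-1}(b)\big)\,\mathrm db=\frac\mu2\int_0^\delta\ell(s)\,\mathrm ds .\qquad∎$$

For simpler bounds we use the function $\phi(y)=y\ln y-y+1$. It satisfies
$$\phi(1-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)}\qquad(|t|\le1). \tag{8}$$

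**Lemma 7.** *For $0\le\delta\le\min\{1,\mu\}$,*
$$L(\mu,\delta)\ge\frac{\mu^2}2\,\phi\Big(1-\frac\delta\mu\Big)+\frac{\delta^3}6\ge\frac{\delta^2}4+\frac{\delta^3}6 . \tag{9}$$
*If also $\delta\le1/2$, then*
$$L(\mu,\delta)\ge G(\delta)+\frac{\delta^3}{12\mu}\cdot\frac{1-2\delta}{(1-\delta)^2}. \tag{10}$$

*Proof.* Put $y=s^2/\mu$, so that $y\le s$. Then
$$\ln\Big(1+\frac{s^2}{v_s}\Big)=\ln\Big(1+\frac y{1-s}\Big)\ge-\ln(1-y)\ge y.$$
Integrating the first expression in (6) and using (8) proves (9).

Next apply $-\ln(1-t)\ge t/(1-t/2)$ to the second expression in (6). For $s\le1/2$ this gives
$$\mu\ell(s)\ge\frac{s}{1-s-s(1-2s)/(2\mu)}\ge\frac s{1-s}+\frac{s^2}{2\mu}\cdot\frac{1-2s}{(1-s)^2}.$$
The last factor is decreasing in $s$, so integration proves (10). ∎

**Lemma 8.** *For $0\le\delta\le\min\{1,\mu\}$ and $v=\mu(1-\delta)$,*
$$L(\mu,\delta)\ge\max\Big\{\frac12\ln\frac{\mu+1}{v+1}-\frac12,\ \ \frac\delta4\ln\frac{\mu+1}{v+1}\Big\}.$$

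*Proof.* By (6), $\mu\ell(s)\ge s\,h(s)$ with $h(s)=\mu/(v_s+1)$. The integral of $h$ over $[0,\delta]$ is $\ln\frac{\mu+1}{v+1}$. The first bound follows from $s\,h(s)\ge h(s)-1$. The second follows from Chebyshev's integral inequality, because $s$ and $h(s)$ are both increasing. ∎

*Remark 9.* Let $\Lambda=\max\{1,\mu\}/\max\{1,v\}$, so that $\Lambda\le2(\mu+1)/(v+1)$. Lemmas 7 and 8 give $\delta^2(1+\ln\Lambda)\le4(2+\ln2)L$. Hence every underdispersed $X$ satisfies
$$D(X\|\mathrm{Po}(\mu))\ge\tfrac1{11}\,\delta^2(1+\ln\Lambda).$$
For Bernoulli sums this is the lower bound in [6, Theorem 1.1], where the constant obtained is of order $10^{-8}$.

## IV. Minimum information distributions and asymptotic tightness

By (5), $P_\beta$ minimizes the divergence among distributions with its mean and variance. To bound $J$ from above we need upper bounds on $\beta$. We use the following classical fact [13], also recalled in [14]. For $0<q<1$, the function
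$$y\mapsto\sum_{x\ge0}q^{x(x-1)/2}\,y^x/x!,$$
which is entire of order zero, has only real negative zeros.

**Theorem 10.** *Let $(\mu,\delta)$ be feasible and put $v=\mu(1-\delta)$.*

1. *If $v>\delta$, then $J\le L+\dfrac{\delta^4}{2(v-\delta)}$.*
2. *If $\mu<1$, then $J\le L/(1-\mu)$.*
3. *In all cases $J\le L+3$.*

*Proof.* The bounds $x!\le e\sqrt{x+1}\,(x/e)^x$ and $\phi(y)\le(y-1)^2$ give
$$-\ln\mathrm{Po}(\mu,x)\le\frac{(x-\mu)^2}\mu+1+\frac12\ln(1+x).$$
Entropy is non-negative, so by Jensen's inequality every underdispersed $X$ with mean $\mu$ satisfies
$$D(X\|\mathrm{Po}(\mu))\le2+\tfrac12\ln(1+\mu). \tag{11}$$

The map $\beta\mapsto\delta_\beta$ is continuous and vanishes at $0$. It is strictly increasing, because
$$D(P_a\|P_b)+D(P_b\|P_a)=\frac\mu2(b-a)(\delta_b-\delta_a).$$
Let $\delta_\infty$ be its limit and $s\mapsto\beta(s)$ its inverse. No feasible $\delta$ exceeds $\delta_\infty$, since otherwise (5) would contradict (11) for large $\beta$. We claim that
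$$J(\mu,\delta)\le\frac\mu2\int_0^\delta\beta(s)\,\mathrm ds. \tag{12}$$
For $\delta<\delta_\infty$, the right side equals $D(P_{\beta(\delta)}\|\mathrm{Po}(\mu))$ by (5). For $\delta=\delta_\infty$, note that the $P_\beta$ have bounded second moments. Along a sequence $\beta\to\infty$ they converge to a distribution with mean $\mu$ and deficit at least $\delta_\infty$, hence exactly $\delta_\infty$. Lower semicontinuity of divergence then gives (12).

1\. Let $\beta>0$, $q=e^{-\beta}$ and $K=1-q$. By the fact quoted above and Hadamard's factorization theorem, the generating function of $P_\beta$ is $\prod_i(1-p_i+p_iy)$ with $0<p_i<1$. Thus $P_\beta$ is the distribution of a sum of independent Bernoulli variables. As $A=q^X/\mathrm E[q^X]$, logarithmic differentiation at $y=q$ gives
$$\delta_\beta=\mu-\mathrm E[AX]=\sum_i\Big(p_i-\frac{p_iq}{1-p_iK}\Big)=\sum_i\frac{Kp_i(1-p_i)}{1-p_iK}\ge K\mu(1-\delta_\beta).$$
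In other words, $1-e^{-\beta(s)}\le s/v_s$. For $s<\delta$ we have $s/v_s\le\delta/v<1$. Hence, by (6),
$$\beta(s)-\ell(s)\le\ln\frac{1-s/(v_s+s^2)}{1-s/v_s}\le\frac{s^3}{v_s^2\,(1-s/v_s)}\le\frac{\delta^3v}{(v-\delta)\,v_s^2}.$$
Since $\mu\int_0^\delta v_s^{-2}\,\mathrm ds=\delta/v$, the claim follows from (12).

2\. Jensen's inequality gives $1=\mathrm E[A]\ge e^{\theta-\beta\mu}$. Also $A\le e^\theta$, so $\mathrm E[A^2]\le e^\theta\le e^{\beta\mu}$. By (7) and (6),
$$(1-\mu)\beta(s)\le-\ln(1-s/\mu)\le\ell(s).$$
Now use (12).

3\. If $v\ge3/2$, part 1 gives $J\le L+1$. If $v<3/2$, then (11) and Lemma 8 give $J-L\le\frac52+\frac12\ln\frac52<3$. ∎

*End of the proof of Theorem 3.* Consider feasible pairs with $\delta>0$ and $\delta/(1+\mu)\to0$. It is enough to treat subsequences along which $\mu$ and $v$ converge in $[0,\infty]$. Since $L\ge\delta^2/4$, part 1 of Theorem 10 gives
$$J/L\le1+\frac{2\delta^2}{v-\delta}\qquad(v>\delta). \tag{13}$$
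There are four cases.

- If $\mu\to0$, use part 2 of Theorem 10.
- If $\mu$ has a finite positive limit, then $\delta\to0$ and (13) applies.
- If $\mu\to\infty$ and $v\to\infty$, then (13) applies again.
- If $\mu\to\infty$ and $v$ stays bounded, then $L\to\infty$ by Lemma 8, and part 3 of Theorem 10 applies. ∎

## V. Lower bounds for random vectors

Let $X$ take values in $\mathbb N_0^N$, with mean $\mu\in(0,\infty)^N$ and finite second moments. Put $M=\operatorname{diag}(\mu)$ and
$$g_{ij}=\frac{\mathrm E[n_{ij}(X)]}{\mu_i\mu_j},\qquad H=\mathrm{Id}-M^{-1/2}\operatorname{Cov}(X)M^{-1/2}.$$
Then $H_{ij}=(\mu_i\mu_j)^{1/2}(1-g_{ij})$. We call $X$ *underdispersed* if $H$ is positive semidefinite. This means that no linear statistic has larger variance than it has under $\mathrm{Po}(\mu)$. Individual coordinates may be positively correlated. Finally, let
$$R(t)=\int_0^t\frac{y^2}{1+y}\,\mathrm dy=\ln(1+t)-t+\frac{t^2}2 .$$

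**Theorem 11.** *For every admissible $K$, with $\hat K=M^{1/2}KM^{1/2}$,*
$$D(X\|\mathrm{Po}(\mu))\ge\frac12\sum_{i,j}\mu_i\mu_j\big(g_{ij}\ln(1-K_{ij})+K_{ij}\big)+\frac12\operatorname{tr}R(\hat K). \tag{14}$$
*If $X$ is underdispersed, then*
$$D(X\|\mathrm{Po}(\mu))\ge\frac12\sum_{i,j}\mu_i\mu_j\,\phi(g_{ij})+\frac12\operatorname{tr}R(H)\ge\frac14\operatorname{tr}H^2+\frac1{12}\operatorname{tr}H^3. \tag{15}$$

*Proof.* Fix $0<s<1$. Let $X'$ have distribution $P_{sK}$, and let $A_i=A_i(X')$ be the corresponding variables of Lemma 6. Define
$$U_i=\mu_i^{-1/2}(X_i'-\mu_i),\qquad V_i=\mu_i^{1/2}(A_i-1),$$
$$B=\mathrm{Id}-\mathrm E[UU^{\mathsf T}],\qquad Y=\mathrm E[VV^{\mathsf T}].$$
The identities (4), applied to $sK$, become
$$\mathrm E[VU^{\mathsf T}]=-B,\qquad B_{ij}+Y_{ij}=s\hat K_{ij}+sK_{ij}Y_{ij}.$$
The entrywise product of positive semidefinite matrices is positive semidefinite, by Schur's theorem. Therefore $B+Y-s\hat K$ is positive semidefinite.

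Let $a$ be a unit eigenvector of $\hat K$ with eigenvalue $\kappa\ge0$. Put $t=s\kappa$, $b=a^{\mathsf T}Ba$ and $y=a^{\mathsf T}Ya$. Then $b\ge t-y$, and so
$$0\le\mathrm E\big[(a\cdot V+t\,a\cdot U)^2\big]=y+t^2-(2t+t^2)b\le(1+t)^2y-t^2(1+t).$$
Thus $y\ge t^2/(1+t)$. By (2) and (4),
$$\frac{\mathrm d}{\mathrm ds}F(sK)=\frac12\mu^{\mathsf T}K\mu+\frac12\operatorname{tr}(\hat KY)\ge\frac12\mu^{\mathsf T}K\mu+\frac12\sum_\kappa\frac{s^2\kappa^3}{1+s\kappa},$$
where eigenvalues are counted with multiplicity. Integration gives
$$F(K)\ge\tfrac12\mu^{\mathsf T}K\mu+\tfrac12\operatorname{tr}R(\hat K).$$
Together with (3), this proves (14).

Now let $X$ be underdispersed. The matrix $K_{ij}=1-g_{ij}$ is positive semidefinite with diagonal entries at most one, and $\hat K=H$. Apply (14) to $tK$ and let $t\uparrow1$. This gives the first inequality in (15).

For the second, expand $\phi(1-K_{ij})$ by (8). By Schur's theorem, $\sum_{i,j}\mu_i\mu_j(K_{ij})^l\ge0$ for every $l\ge2$. The term $l=2$ contributes $\frac14\operatorname{tr}H^2$. The eigenvalues of $H$ lie in $[0,1]$, where $R(t)\ge t^3/6$. ∎

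*Remark 12.* Applying Theorem 1 to each coordinate gives only $\frac14\sum_iH_{ii}^2$, whereas (15) also uses the covariances. The constant $1/4$ is optimal in every dimension, as independent coordinates and Corollary 4 show. For $N=1$, inequality (1) is at least as strong as (15), by (9).

The $\alpha$-thinning $\alpha\circ X$ keeps each counted object independently with probability $\alpha$ [5]. We obtain a lower bound in the multivariate Law of Thin Numbers that holds for every number of summands.

**Corollary 13.** *Let $X^{(1)},\dots,X^{(n)}$ be independent copies of an underdispersed vector $X$. Then*
$$n^2D\Big(\frac1n\circ\sum_{l=1}^nX^{(l)}\,\Big\|\,\mathrm{Po}(\mu)\Big)\ge\frac14\operatorname{tr}H^2+\frac1{12n}\operatorname{tr}H^3 .$$

*Proof.* Summation multiplies $\operatorname{Cov}(X)-M$ by $n$, and thinning multiplies it by $n^{-2}$. The thinned sum therefore has mean $\mu$ and matrix $H/n$. Apply (15). ∎

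## VI. Binomial distributions

The interpolation used above also works when the number of objects is fixed.

**Lemma 14.** *Let $\xi=(\xi_1,\dots,\xi_n)$, $n\ge2$, be exchangeable with values in a finite alphabet and with marginal distribution $\nu$. Suppose that $\operatorname{Cov}(f(\xi_1),f(\xi_2))\le0$ for every real function $f$. Then*
$$D(\xi\|\nu^n)\ge\binom n2I(\xi_1;\xi_2),$$
*where $I$ denotes mutual information.*

*Proof.* Restrict the alphabet to the support of $\nu$. Let $g$ be the density of $(\xi_1,\xi_2)$ with respect to $\nu^2$, and put $K=1-g$. The hypothesis says that
$$\sum_{a,b}\nu(a)\nu(b)K(a,b)f(a)f(b)\ge0\quad\text{for all }f. \tag{16}$$
For $0\le s\le1$ let
$$Z(s)=\sum_x\nu^n(x)\prod_{i<j}\big(1-sK(x_i,x_j)\big).$$
All factors are non-negative. By symmetry, $Z'(s)$ is $\binom n2$ times the term in which the factor for the pair $(1,2)$ is differentiated. For fixed $x_3,\dots,x_n$, this term is a non-positive multiple of the sum in (16) with $f(a)=\prod_{j\ge3}(1-sK(a,x_j))$. Hence $Z(1)\le Z(0)=1$. The log-sum inequality now gives
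$$D(\xi\|\nu^n)\ge\mathrm E\Big[\sum_{i<j}\ln g(\xi_i,\xi_j)\Big]-\ln Z(1)\ge\binom n2I(\xi_1;\xi_2).\qquad∎$$

The normalized Kravchuk polynomial of order two for $\mathrm{Bi}(n,p)$ is
$$\mathcal K_2(x)=\frac{(x-np)^2+(2p-1)(x-np)-np(1-p)}{p(1-p)\sqrt{2n(n-1)}}.$$

**Theorem 15.** *Let $n\ge2$ and $0<p<1$. If $X$ takes values in $\{0,\dots,n\}$ and $\mathrm E[\mathcal K_2(X)]\le0$, then*
$$D(X\|\mathrm{Bi}(n,p))\ge\tfrac12\,\mathrm E[\mathcal K_2(X)]^2.$$

This proves Conjecture 3.4 of [7], without the restriction made there that the moment be at least $-2^{-1/2}$. It is derived from Lemma 14 in the appendix.

## VII. Polynomials of higher order

Conjecture 17 of [1] asserts that Theorem 1 remains true with $C_k^\lambda$ in place of $C_2^\lambda$, for every $k$. A numerical counterexample to the Gaussian analogue of order six is given in [8]. The Poisson statement fails at every order beyond two.

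**Proposition 16.** *Let $k\ge3$ and $c>0$. For all sufficiently small $\lambda$, the constant variable $X=k-1$ satisfies $\mathrm E[C_k^\lambda(X)]<0$ and*
$$D(X\|\mathrm{Po}(\lambda))<c\,\mathrm E[C_k^\lambda(X)]^2.$$

*Proof.* Since $(k-1)^{\underline k}=0$, we have
$$(\lambda^kk!)^{1/2}C_k^\lambda(k-1)=-k!\,\lambda+O(\lambda^2).$$
As $\lambda\to0$, the moment is therefore negative and its square is asymptotic to $k!\,\lambda^{2-k}$. The divergence is only $\lambda+(k-1)\ln(1/\lambda)+\ln(k-1)!$. ∎

This example does not address the variant in which all Poisson–Charlier moments of orders $1,\dots,k-1$ are required to vanish.

## Appendix

One elementary estimate handles a shifted mean in both the Poisson and the binomial case.

**Lemma 17.** *Let $\rho,\tau,z\ge0$, let $\rho\tau^2\le u\le1$, and let $0\le w\le\rho\tau z-(1-u)z^2$. Then*
$$(\rho+w)^2\le\rho^2+\rho^3\tau^2\Big(\frac13+\frac u6+\frac{u^2}{10}\Big)+4\rho\Big(\frac{z^2}2+\frac{\tau z^3}3\Big).$$

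*Proof.* Use the upper bound on $w$ in the linear term and $w\le\rho\tau z$ in the quadratic term. Then maximize each bracket over $z\ge0$:
$$\begin{aligned}
2\rho w+w^2-2\rho z^2-\tfrac43\rho\tau z^3
&\le\rho\big[2\rho\tau z-(4-2u)z^2\big]+\rho\tau\big[\rho\tau z^2-\tfrac43z^3\big]\\
&\le\frac{\rho^3\tau^2}{4-2u}+\frac{\rho^4\tau^4}{12}\\
&\le\rho^3\tau^2\Big(\frac{1+u}4+\frac u{12}\Big).
\end{aligned}$$
Finally, $\frac13+\frac u6+\frac{u^2}{10}-\frac{1+u}4-\frac u{12}\ge\frac{(1-u)^2}{12}\ge0$. ∎

*Proof of Corollary 4.* Part 2 follows from (1) and Lemma 7, since then $\eta=\delta$.

For part 3, let $\lambda=\mu\to\infty$ through the integers. The pair $(\mu,\eta)$ is feasible: mix the point mass at $\mu$ and $\mathrm{Po}(\mu)$ with weights $\eta$ and $1-\eta$. We have $\mu\ell(s)\to s/(1-s)$ uniformly on $[0,\eta]$, so $L(\mu,\eta)\to G(\eta)$. Part 1 of Theorem 10 gives $J(\mu,\eta)\to G(\eta)$.

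For part 1, the hypothesis implies that $X$ has finite variance and mean $\mu>0$. Its deficit satisfies $\lambda\eta=\mu\delta-(\mu-\lambda)^2$, so $\delta\ge0$. Moreover,
$$D=D(X\|\mathrm{Po}(\mu))+D(\mathrm{Po}(\mu)\|\mathrm{Po}(\lambda)). \tag{17}$$
If $\eta\le\delta$, then $D\ge L(\mu,\delta)\ge L(\mu,\eta)$, and Lemma 7 gives both claims.

Suppose instead that $w=\eta-\delta>0$. Put
$$\tau=\mu^{-1/2},\qquad z=\tau(\mu-\lambda),\qquad u=\delta\tau^2\le1.$$
Then $1-\tau z=\lambda/\mu>0$ and
$$w=\delta\tau z-\frac{(1-u)z^2}{1-\tau z}.$$
Hence $0<\tau z<1$ and $w\le\delta\tau z-(1-u)z^2$. In particular $\eta\le2\delta$. Also
$$D(\mathrm{Po}(\mu)\|\mathrm{Po}(\lambda))=\mu\big(-\ln(1-\tau z)-\tau z\big)\ge\frac{z^2}2+\frac{\tau z^3}3 .$$
Combine this with (17), (1), (9) and (8). Lemma 17 with $\rho=\delta\le1$ then gives
$$\begin{aligned}
D&\ge\frac{\delta^2}4\Big(1+\frac u3+\frac{u^2}6+\frac{u^3}{10}\Big)+\frac{z^2}2+\frac{\tau z^3}3+\frac{\delta^3}6\\
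&\ge\frac{\eta^2}4+\frac{\delta^3}6\ \ge\ \frac{\eta^2}4+\frac{\eta^3}{48}.
\end{aligned}$$

Now assume also that $\eta\le1/4$. Then $\delta\le1/4$, so (10) and $z^2/2\ge2\delta z^2$ give
$$D\ge G(\delta)+\tfrac2{27}\delta^3\tau^2+2\delta z^2.$$
On $[0,1/4]$ we have $G'(s)\le2s/3$. Since $w\le\delta\tau z$ and $w^2\le u\delta z^2\le\delta z^2$,
$$G(\eta)-G(\delta)-2\delta z^2\le\tfrac13(2\delta w+w^2)-2\delta z^2\le\tfrac23\delta^2\tau z-\tfrac53\delta z^2\le\tfrac1{15}\delta^3\tau^2.$$
As $1/15<2/27$, we conclude that $D\ge G(\eta)$. ∎

*Proof of Theorem 15.* We may assume that $\mathrm E[\mathcal K_2(X)]<0$. Given $X$, let $\xi$ be uniform on the binary strings of length $n$ with $X$ ones. Put $m=\mathrm E[\xi_1]$ and $\gamma=-\operatorname{Cov}(\xi_1,\xi_2)$. Direct expansion shows that
$$\mathcal K_2(X)=\binom n2^{-1/2}\sum_{i<j}\frac{(\xi_i-p)(\xi_j-p)}{p(1-p)}.$$
Therefore
$$\mathrm E[\mathcal K_2(X)]=-\binom n2^{1/2}\rho',\qquad\rho'=\frac{\gamma-(m-p)^2}{p(1-p)}>0 .$$
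It follows that $\gamma>0$ and $0<m<1$. Replacing $(X,p)$ by $(n-X,1-p)$ if necessary, assume that $m\le1/2$. Define
$$\sigma^2=m(1-m),\qquad r=\frac m{1-m},\qquad \tau=r^{-1/2}-r^{1/2}\ge0,$$
$$\rho=\frac\gamma{\sigma^2},\qquad u=\frac\rho r=\frac\gamma{m^2},\qquad z=\frac{m-p}\sigma .$$
From $\operatorname{Var}(X)\ge0$ we get $\rho\le1/(n-1)$. From $\Pr(\xi_1=\xi_2=1)\ge0$ we get $u\le1$. Also $\rho\tau^2=u(1-r)^2\le u$.

Write $d(m\|p)$ for the binary divergence and $\nu$ for the Bernoulli distribution with mean $m$. Lemma 14 applies because $\gamma>0$. Since $n\ge2\rho\binom n2$, it gives
$$D(X\|\mathrm{Bi}(n,p))=n\,d(m\|p)+D(\xi\|\nu^n)\ge\binom n2\big(2\rho\,d(m\|p)+I(\xi_1;\xi_2)\big).$$
It remains to prove that
$$2I(\xi_1;\xi_2)+4\rho\,d(m\|p)\ge(\rho')^2. \tag{18}$$

Let $S_i=(\xi_i-m)/\sigma$, which takes the values $r^{-1/2}$ and $-r^{1/2}$. The density of $(\xi_1,\xi_2)$ with respect to $\nu^2$ is $1-\rho S_1S_2$, and $|\rho S_1S_2|\le u\le1$. From $S_1^2=1+\tau S_1$ we get
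$$\mathrm E[S_1^3]=\tau,\qquad\mathrm E[S_1^4]=1+\tau^2\ge\tau r^{-1/2},\qquad\mathrm E[S_1^5]=\tau(2+\tau^2)\ge\tau/r .$$
By (8),
$$2I(\xi_1;\xi_2)=\sum_{j\ge2}\frac{2\rho^j\,\mathrm E[S_1^j]^2}{j(j-1)}\ge\rho^2+\rho^3\tau^2\Big(\frac13+\frac u6+\frac{u^2}{10}\Big). \tag{19}$$
This proves (18) if $\rho'\le\rho$.

Suppose that $w=\rho'-\rho>0$, and put $\varepsilon=zr^{-1/2}=1-p/m<1$. Then
$$\frac{p(1-p)}{\sigma^2}=(1-\varepsilon)(1+r\varepsilon)=1-\tau z-z^2,\qquad w=\frac{\rho\tau z(1-\varepsilon)-(1-u)z^2}{(1-\varepsilon)(1+r\varepsilon)}.$$
Hence $z>0$, $0<\varepsilon<1$ and $w\le\rho\tau z-(1-u)z^2$. Furthermore,
$$d(m\|p)=\int_p^m\frac{m-t}{t(1-t)}\,\mathrm dt=\int_0^z\frac{y\,\mathrm dy}{1-\tau y-y^2}\ge\frac{z^2}2+\frac{\tau z^3}3 .$$
Inequality (18) now follows from (19) and Lemma 17. ∎
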